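# Short and Cumulant-Free Proofs for Unbiased BSDE Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural PDE solvers based on backward stochastic differential equations (BSDEs) are often trained on a squared Euler–Maruyama (EM) error, which gives a biased loss. Seo, Lee and Lee (2026) replace the square by a product of two independent averages. They show that the new loss is consistent and that, under an explicit condition on the sample sizes, its limiting variance is at most that of the biased losses. Their variance comparison rests on a cumulant calculation, quartic expansions and two discriminant estimates. We give a short proof that needs none of these. An independent copy and polar coordinates write the variance as a sum of squares, which can be compared one eigenvalue at a time. We also give a self-contained proof of the consistency theorem.

## 1. Introduction

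A BSDE solver trains a network by penalizing its one-step error along simulated paths (Raissi, 2018). Park and Tu (2025) showed that, under the EM scheme, the mean squared error contains a Hessian term that survives as the step size tends to zero. Averaging $M$ errors before squaring, as in the Shotgun method of Xu and Zhang (2025), divides this term by $M$. The Un-EM-BSDE loss of Seo et al. (2026) removes it.

Seo et al. support their loss with two theorems. Theorem 4.2 gives consistency, and its proof refers to Park and Tu for the passage to continuous time. Theorem 4.3 compares the variances of four estimators. It accounts for most of their analysis of the new loss and is our main target. We prove both theorems and keep their numbering.

**Table 1.** Ingredients of the two proofs of the variance comparison.

| Step | Seo et al. (2026) | This paper |
|---|---|---|
| Small-step limit | Separate EM and Shotgun expansions | One Taylor formula |
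| Variance of a squared average | Cumulants, Faà di Bruno's formula, quartic expansions | Difference of squares in polar coordinates |
| Multi-Shot versus EM | Discriminant and trace Cauchy–Schwarz | A nonnegative derivative |
| Un-EM versus Multi-Shot | Discriminant and two trace inequalities | One completed square |

The contributions are as follows.

- We prove the variance comparison in every dimension and for the whole stated range of sample sizes. The only moments needed are means and variances of gamma variables.
- The proof also covers the boundary case $\beta=0$. With that case included, the condition on the sample sizes is necessary.
- We derive unbiasedness and consistency from the same Taylor formula and one application of Gronwall's inequality.

No lemma of the papers above is assumed.

## 2. Related Work

**Bias of BSDE losses.** The Gaussian quadratic form in the one-step error underlies the analyses of Park and Tu (2025) and Seo et al. (2026). Zhao and Long (2026, Proposition 3.1) give a related $L^2$ expansion under exact sampling. Our Lemma 3.1 is an $L^4$ version of this known expansion. Our consistency proof uses the classical strong-convergence argument for EM (Kloeden and Platen, 1992), arranged to absorb the quadrature error as well. We claim no new technique for these two parts.

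**Independent samples.** Multiplying independent estimates to remove the bias of a square goes back at least to double sampling in reinforcement learning (Baird, 1995). For PDE solvers it appears in Hu et al. (2023) and Cai et al. (2025). The Un-EM-BSDE loss, the limiting variance formulas and the condition in Theorem 4.3 are due to Seo et al. Theirs is the only earlier proof of that theorem known to us.

**Moments of Gaussian quadratic forms.** These moments can also be obtained by direct expansion, as in Berschneider and Böttcher (2018, Lemma 2.3) and Spokoiny (2022, Lemma C.1). Doing so would replace the cumulant calculation of Seo et al., but would leave their quartic expansions and discriminants. We instead combine three classical devices: symmetrization, the polar representation of Box and Muller (1958), and the reweighting of one summand that is familiar from size and zero biasing (Goldstein and Reinert, 1997).

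## 3. Preliminary

### 3.1. Problem setup

Fix a network $u=u_\theta$ on $[0,T]\times\mathbb R^d$, with $u,\partial_tu,\nabla u,\nabla^2u$ continuous. Given a drift $\mu$, a diffusion matrix $\sigma$ and a nonlinearity $\phi$, put $\phi_u=\phi(t,x,u,\nabla u)$ and

$$
H=\sigma^T(\nabla^2u)\sigma,\qquad
R=\partial_tu+\mu\cdot\nabla u+\tfrac12\operatorname{Tr}H-\phi_u .
$$

Thus $R$ is the PDE residual. The forward process solves $dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$ with $X_0=x_0$. On the grid $t_n=n\Delta t$, where $\Delta t=T/N$, its EM approximation is

$$
\hat X_0=x_0,\qquad
\hat X_{n+1}=\hat X_n+\mu(t_n,\hat X_n)\Delta t+\sigma(t_n,\hat X_n)(W_{t_{n+1}}-W_{t_n}).
$$

Fix $(t,x)$ with $t<T$. Functions written without arguments are evaluated at this point, and $y=R(t,x)$. For $0<h\le\min(1,T-t)$ and $\xi\sim\mathcal N(0,I_d)$, the one-step error is

$$
e_h(\xi)=\frac{u(t+h,\,x+h\mu+\sqrt h\,\sigma\xi)-u-\sqrt h\,\nabla u\cdot\sigma\xi}{h}-\phi_u .
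$$

The EM error and the antithetic Shotgun error are

$$
\mathrm{err}^{\rm EM}=e_{\Delta t}(\xi),\qquad
\mathrm{err}^{\rm SG}=\tfrac12\big(e_\tau(\xi)+e_\tau(-\xi)\big).
$$

Let $\mathrm{Shot}_M$ denote the average of $M$ independent copies. The four estimators are

$$
\hat\ell_{\rm EM}=(\mathrm{err}^{\rm EM})^2,\qquad
\hat\ell^M_{\rm SEM}=\mathrm{Shot}_M[\mathrm{err}^{\rm EM}]^2,\qquad
\hat\ell^M_{\rm SG}=\mathrm{Shot}_M[\mathrm{err}^{\rm SG}]^2,
$$

$$
\hat\ell^{M_1,M_2}_{\rm UEM}=\mathrm{Shot}_{M_1}[\mathrm{err}^{\rm EM}]\cdot\mathrm{Shot}_{M_2}[\mathrm{err}^{\rm EM}],
$$

where the last two factors are independent. We write $\ell_{\rm UEM}(t,x)=\mathbb E[\hat\ell^{M_1,M_2}_{\rm UEM}]$.

We use two regularity conditions.

- **(G)** $|u(t,x)|\le Ke^{K|x|^2}$ everywhere, for some $K>0$.
- **(L)** $\mu,\sigma$ are bounded, and $\partial_tu,\nabla u,\nabla^2u$ are bounded and Lipschitz in $(t,x)$.

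Condition (L) implies (G). The variance comparison needs only (G). Without some growth restriction the variances need not exist.

### 3.2. Limit of the one-step error

All the losses are governed by the even function

$$
e_0(\xi)=y+\tfrac12\big(\xi^TH\xi-\operatorname{Tr}H\big).
$$

**Lemma 3.1 (One-step limit).**

*(a) Under (G), $e_h(\xi)\to e_0(\xi)$ in $L^4$ as $h\to0$.*

*(b) Under (L), $|e_h(\xi)-e_0(\xi)|\le C\sqrt h\,(1+|\xi|^3)$, with $C$ independent of $t,x,h,\xi$.*

Appendix A contains the proof.

## 4. Proposed Analysis

### 4.1. Consistency of the Un-EM-BSDE

By independence, the Un-EM-BSDE loss is the square of the mean error. Since $e_0$ has mean $y$, no Hessian penalty remains in the limit.

**Lemma 4.1 (Unbiasedness; Seo et al., 2026).** *Under (L), for $\Delta t\le1$,*

$$
|\ell_{\rm UEM}(t,x)-y^2|\le C(1+|y|)\,\Delta t^{1/2},
$$

*with $C$ independent of $t,x,\Delta t,M_1,M_2$.*

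**Theorem 4.2 (Consistency; Seo et al., 2026).** *Let (L) hold, let $\mu,\sigma,\phi_u$ be bounded and Lipschitz in $(t,x)$, and let $\Delta t\le1$. Then*

$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\big[\ell_{\rm UEM}(t_n,\hat X_n)\big]
=\frac1T\int_0^T\mathbb E\big[R(t,X_t)^2\big]\,dt+O(\Delta t^{1/2}).
$$

Both are proved in Appendix B.

Seo et al. write the regularity classes as $C^{1,0},C^{1,2}$ in their statement and as $C^{0,1},C^{2,1}$ in their proof. That proof relies on Park and Tu, for whom $C^{k,1}$ consists of bounded functions whose derivatives of orders $0,\dots,k$ are Lipschitz. Those hypotheses imply ours. Remark B.1 shows that the rate is false if the superscripts merely count continuous derivatives.

### 4.2. Variance of the Un-EM-BSDE

**Theorem 4.3 (Variance comparison; Seo et al., 2026, for $\beta>0$).** *Let (G) hold. For positive integers $M,M_1,M_2$, put*

$$
\alpha=\frac2M-\frac1{2M_1}-\frac1{2M_2},\qquad
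\beta=\frac1{2M^2}-\frac1{4M_1M_2}.
$$

*The four variances have finite limits as $\Delta t,\tau\to0$. If $\beta\ge0$ and $\alpha\ge4/(3M+\beta M^4)$, then*

$$
\lim\mathbb V\big[\hat\ell^{M_1,M_2}_{\rm UEM}\big]
\le\lim\mathbb V\big[\hat\ell^M_{\rm SG}\big]
=\lim\mathbb V\big[\hat\ell^M_{\rm SEM}\big]
\le\lim\mathbb V\big[\hat\ell_{\rm EM}\big].
$$

The proof, in Appendix C, starts from the identity

$$
\mathbb V[S^2]=\tfrac12\mathbb E\big[(S^2-S'^2)^2\big]
=\tfrac12\mathbb E\big[(S-S')^2(S+S')^2\big], \tag{1}
$$

where $S'$ is an independent copy of $S$. When $S$ is a constant plus a weighted sum of squared Gaussians, pair each Gaussian with its copy and use polar coordinates. Then $S+S'$ depends only on the radii, so averaging over the angles removes every cross term of $(S-S')^2$.

## 5. Conclusion

The variance comparison for Un-EM-BSDE follows from symmetrization and two scalar inequalities. Consistency follows from the same one-step limit and a Gronwall estimate. As in the original results, the comparison concerns one-step losses for small step sizes. Variances of parameter gradients, coupled forward–backward systems and jump processes are not treated here.

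## A. Background: Proof of Lemma 3.1

Put $v=\sigma\xi+\sqrt h\,\mu$ and $\delta=\sqrt h\,v$, so that $|v|\le C(1+|\xi|)$. The definitions give $e_h-e_0=D_h-D_0$, where

$$
D_h=\frac{u(t+h,x+\delta)-u-\nabla u\cdot\delta}{h},\qquad
D_0=\partial_tu+\tfrac12\xi^TH\xi .
$$

By the mean value theorem in time and Taylor's theorem in space,

$$
D_h=\partial_tu(t',x+\delta)+\tfrac12v^T\nabla^2u(t,x')\,v \tag{2}
$$

for some $t'\in[t,t+h]$ and some $x'$ on the segment from $x$ to $x+\delta$.

**(a)** By (2) and continuity, $D_h\to D_0$ for every $\xi$. Moreover,

$$
|D_h|\le C(1+|v|^2)\,e^{2K|\delta|^2},
$$

where $C$ may depend on $(t,x)$. For $|\delta|\le1$ this follows from (2). For $|\delta|>1$ it follows from (G) and the definition of $D_h$, because $1/h<|v|^2$. Since $|\delta|^2=h|v|^2$, the bound is at most $C(1+|\xi|^2)e^{|\xi|^2/16}$ for all small $h$. This function is in $L^4$, so dominated convergence applies.

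**(b)** Under (L), equation (2) gives

$$
|D_h-D_0|\le C\big(h+|\delta|+|\delta||v|^2+\sqrt h\,(1+|\xi|)\big)\le C\sqrt h\,(1+|\xi|^3).\qquad\square
$$

## B. Proofs of Lemma 4.1 and Theorem 4.2

Write $h=\Delta t$.

**Proof of Lemma 4.1.** Independence gives $\ell_{\rm UEM}=(\mathbb Ee_h)^2$. Since $\mathbb Ee_0=y$, Lemma 3.1(b) gives $|\mathbb Ee_h-y|\le C\sqrt h$. Hence $|\ell_{\rm UEM}-y^2|\le C\sqrt h\,(2|y|+C\sqrt h)$. $\square$

**Proof of Theorem 4.2.** For $t\in[t_n,t_{n+1})$, set

$$
P_t=(t,X_t),\qquad \hat P_t=(t_n,\hat X_n),\qquad \varepsilon(t)=\mathbb E|P_t-\hat P_t|^2 .
$$

Summing the EM recursion and subtracting it from the SDE gives

$$
X_t-\hat X_n=(X_t-X_{t_n})+\int_0^{t_n}\big[\mu(P_r)-\mu(\hat P_r)\big]dr+\int_0^{t_n}\big[\sigma(P_r)-\sigma(\hat P_r)\big]dW_r .
$$

The coefficients are bounded, so $\varepsilon$ is bounded and $\mathbb E|X_t-X_{t_n}|^2\le Ch$. Cauchy–Schwarz, the Itô isometry and the Lipschitz bounds yield

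$$
\varepsilon(t)\le Ch+C\int_0^t\varepsilon(r)\,dr .
$$

By Gronwall's inequality, $\varepsilon(t)\le Ch$.

The function $R$ is a sum of products of bounded Lipschitz functions, so $R$ and $R^2$ are bounded and Lipschitz. By Lemma 4.1, the left side of the theorem equals $\frac1T\int_0^T\mathbb E[R(\hat P_t)^2]\,dt+O(\sqrt h)$. Replacing $\hat P_t$ by $P_t$ changes the integrand by at most $C\sqrt{\varepsilon(t)}\le C\sqrt h$. $\square$

**Remark B.1.** Continuity in $x$ alone does not give this rate. Take $d=T=1$, $\mu=1$, $\sigma=0$, $x_0=0$, $u=0$ and

$$
\phi(x)=\Big(2+\sum_{k\ge1}k^{-2}\cos(2\pi2^kx)\Big)^{1/2}.
$$

The left side of Theorem 4.2 is then a Riemann sum for $\int_0^1\phi^2$. For $N=2^m$, its error is $\sum_{k\ge m}k^{-2}\ge1/m$, which is not $O(N^{-1/2})$.

## C. Proof of Theorem 4.3

**Step 1: the limit.** Let $S_m=\mathrm{Shot}_m[e_0]$. Since $e_0$ is even, Lemma 3.1(a) shows that $\mathrm{err}^{\rm EM}$ and $\mathrm{err}^{\rm SG}$ both tend to $e_0$ in $L^4$. Products of their averages therefore converge in $L^2$. This gives the existence of the limits and the middle equality. It remains to prove

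$$
\mathbb V[S_{M_1}S'_{M_2}]\le\mathbb V[S_M^2]\le\mathbb V[S_1^2], \tag{3}
$$

where the prime denotes an independent sample.

**Step 2: polar coordinates.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$, and put $\Lambda=\sum_i\lambda_i^2$ and $s=1/M$. Diagonalizing $H$ gives

$$
S:=S_M=y+\tfrac12\sum_{j=1}^{Md}a_j(g_j^2-1),
$$

where the $g_j$ are independent standard normals and the list $(a_j)$ repeats each $s\lambda_i$ exactly $M$ times. In particular, $\sum_ja_j^2=s\Lambda$, $\mathbb ES=y$ and $\mathbb V[S]=s\Lambda/2$.

Build $S'$ from independent copies $g_j'$, and write $(g_j,g_j')=\sqrt{2\rho_j}\,(\cos\vartheta_j,\sin\vartheta_j)$. The $\rho_j$ have density $e^{-r}$ on $(0,\infty)$, the $\vartheta_j$ are uniform on $[0,2\pi)$, and all are independent. Then

$$
S-S'=\sum_ja_j\rho_j\cos2\vartheta_j,\qquad S+S'=2y+\sum_ja_j(\rho_j-1).
$$

The variables $\cos2\vartheta_j$ have mean $0$ and variance $1/2$. Averaging over the angles in (1) therefore gives

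$$
\mathbb V[S^2]=\tfrac12\sum_ja_j^2\;\mathbb E\big[\tfrac12\rho_j^2\,(S+S')^2\big].
$$

The weight $\rho_j^2/2$ replaces the density of $\rho_j$ by the gamma density $r^2e^{-r}/2$. This raises its mean and variance from $1$ to $3$, and leaves the other radii independent and unchanged. Under the new law, $S+S'$ has mean $2(y+a_j)$ and variance $2a_j^2+s\Lambda$. The $j$th expectation is thus $4(y+a_j)^2+2a_j^2+s\Lambda$, and

$$
\mathbb V[S_M^2]=\sum_{i=1}^d\lambda_i^2\,p_i(s),\qquad
p_i(s)=2s(y+s\lambda_i)^2+s^3\lambda_i^2+\tfrac12s^2\Lambda . \tag{4}
$$

**Step 3: termwise comparison.** For $s\ge0$,

$$
p_i'(s)=2(y+2s\lambda_i)^2+s^2\lambda_i^2+s\Lambda\ge0 .
$$

So $p_i(1/M)\le p_i(1)$, which proves the second inequality in (3).

For the first, independence gives

$$
\mathbb V[S_{M_1}S'_{M_2}]=\Big(y^2+\frac{\Lambda}{2M_1}\Big)\Big(y^2+\frac{\Lambda}{2M_2}\Big)-y^4=\sum_{i=1}^d\lambda_i^2\,q,
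$$

where $q=(2s-\alpha)y^2+(\tfrac12s^2-\beta)\Lambda$ and $s=1/M$. The hypothesis gives $\alpha>0$ and $3s^3+\beta\ge4s^4/\alpha$. Since $\beta\Lambda\ge\beta\lambda_i^2$,

$$
p_i(s)-q=\alpha y^2+4s^2\lambda_iy+3s^3\lambda_i^2+\beta\Lambda
\;\ge\;\frac{(\alpha y+2s^2\lambda_i)^2}{\alpha}\;\ge\;0 . \tag{5}
$$

Multiplying by $\lambda_i^2$ and summing proves the first inequality in (3). $\square$

**Remark C.1 (Necessity).** If the first inequality holds for every problem in every dimension, then both conditions on $\alpha$ and $\beta$ must hold. Take $\mu=0$, $\sigma=I_d$, $u=|x|^2/2$ and $\phi$ constant, so that $H=I_d$ and $y$ is arbitrary. By the equality in (5), the variance gap is

$$
d\,(\alpha y^2+4s^2y+3s^3+\beta d).
$$

Taking $y=0$ and $d\to\infty$ forces $\beta\ge0$. For $d=1$, nonnegativity for all $y$ forces $\alpha>0$. The choice $y=-2s^2/\alpha$ then gives $\alpha\ge4/(3M+\beta M^4)$.

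**Remark C.2 (Uniformity).** Under the hypotheses of Theorem 4.2, $y$ and $H$ are bounded. Using Lemma 3.1(b) in Step 1 then shows that each variance is within $O(\Delta t^{1/2}+\tau^{1/2})$ of its limiting expression, uniformly in $(t,x)$. The comparison therefore holds up to this error at all grid points at once.
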